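# The Optimal Memory for Preserving the TF-IDF Geometry of a Text Stream

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much memory an online text representation needs in order to preserve the geometry of the TF-IDF space.

Consider a stream of $n$ documents with at most $L$ distinct words per document on average. Suppose that each squared TF-IDF norm or distance must be preserved within a factor $1\pm\epsilon$ with probability $1-\delta$. For fixed $\epsilon\le1/2$, $n\to\infty$ and $\delta\to0$, and under mild conditions on the vocabulary size, we prove that the optimal memory is
$$(1+o(1))\;L\,n^{\sqrt{(1-\epsilon)/(1+\epsilon)}}\;\log_2(1/\delta)\quad\text{bits}.$$
The upper bound is attained by a linear embedding of dimension $O(\log^3 n\,\log(1/\delta))$, with no sparseness condition on the documents. The lower bound holds for every one-pass algorithm. The earlier guarantee of Ñanculef, Flaounas and Cristianini needs a dimension of order $(Ln)^4$ and has confidence below $1-1/e$.

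We also determine, up to constants, how the memory exponent grows when the dimension is restricted, and we find the dimension that the original algorithm really needs. Finally, we show that our embedding preserves the decisions of a centroid classifier with sufficient margin while the IDF weights evolve.

## 1. INTRODUCTION

Systems that mine news feeds or social media must turn each document into a vector when it arrives, long before the corpus is complete. The standard choice, TF-IDF, is awkward in this setting. The weight of a word depends on the number of documents containing it, so an exact implementation keeps one counter for every word ever seen.

Ñanculef, Flaounas and Cristianini (2016), hereafter NFC, proposed to hash both the term frequencies and the document frequencies into $m$ buckets. Their main theoretical result (their Proposition 1) states that this preserves the squared TF-IDF norm of a document with relative error $\epsilon$, provided that
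$$m\ \ge\ 588\,\|\mathbf f\|_1^4\,\epsilon^{-2}\log(1/\delta). \tag{1}$$
Here $\|\mathbf f\|_1$ is the sum of all the document frequencies. The result assumes that no coordinate of the document is large, and it holds with probability $(1-e^{-1})(1-3\delta)$.

Condition (1) asks for more counters than there are words in the stream. It therefore leaves open how far the TF-IDF geometry can be compressed. In this paper we answer that question, including the exponent and the leading constant.

*1.1. Context of this Research*

*1.1.1. Dimensionality Reduction*

When the weights are known, the problem is well understood. Feature hashing was analysed by Weinberger et al. (2009) and Dasgupta et al. (2010), and Freksen et al. (2018) gave tight bounds. Kane and Nelson (2014) constructed sparse matrices of optimal dimension that work for all vectors. These results take the weighted vector as input, so they do not account for the memory needed to obtain the weights.

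*1.1.2. Approximate Document Frequencies*

Baena-García et al. (2011), Erra et al. (2015) and Pitel and Fouquier (2015) used approximate counts for TF-IDF and related statistics, with mainly experimental evaluations. We know of no later improvement of (1) for the TF-IDF geometry, and of no lower bound.

General frequency summaries give a stronger baseline than (1). For additive error $\|\mathbf f\|_1/K$, the count-min sketch (Cormode and Muthukrishnan, 2005) uses $O(K\log(1/\delta))$ counters. On a vocabulary of size $U$, the algorithm of Misra and Gries (1982) uses $O(K\log(nU))$ bits. The optimal heavy-hitters algorithm of Bhattacharyya et al. (2016), run with a threshold of the same order, has leading term $O(K\log U)$. We show that the right value of $K$ for TF-IDF is $Ln^{\alpha}$, where
$$\alpha=\sqrt{(1-\epsilon)/(1+\epsilon)}.$$
We then show that the cost is $(1+o(1))K\log_2(1/\delta)$ bits, with no factor $\log n$ or $\log U$.

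*1.2. Novelty and Contributions*

The table compares the guarantees for $\|\mathbf f\|_1=Ln$, fixed $\epsilon$, $n\to\infty$ and $\delta\to0$. We write $\ell=\log_2(1/\delta)$.

| Method | Dimension | Memory | Confidence |
|---|---|---|---|
| NFC, original analysis | order $(Ln)^4\ell$ | one counter per dimension | below $1-1/e$ |
| NFC, our Proposition 3 | $(1+o(1))Ln^{\sqrt{1-\epsilon}}/\delta$ | one counter per dimension | $1-\delta$ |
| Our embedding, Proposition 1 | $O(\ell\log^3n)$ | $(1+o(1))Ln^\alpha\ell$ bits | $1-\delta$ |
| Any algorithm, Proposition 2 | any | at least $(1-o(1))Ln^\alpha\ell$ bits | $1-\delta$ |

In the second row, $L$ bounds the number of distinct words in each document. The last two rows form our main result, Corollary 1. We also prove the following.

- In a fixed dimension $m\ge C\epsilon^{-2}\ell$, the optimal memory exponent of a linear embedding is $\alpha+\Theta(\sqrt{\ell/m})$.
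- The dimension in the second row is asymptotically necessary for the NFC algorithm.
- A deterministic weighting attains the exponent $\alpha$ without knowing the length of the stream.
- Documents embedded at different rounds remain comparable, which gives a guarantee for centroid classification.

*1.3. Practical Implications of this Research*

Constant memory and a fixed accuracy cannot both be guaranteed on an unbounded stream. However, the growing part of the memory can be confined to the estimation of IDF. The document vectors, and hence the prototypes stored by a classifier, can keep a dimension that does not depend on the stream.

*1.4. Organization of this paper*

Section 2 states the problem and the tools. Section 3 describes the embedding and Section 4 gives its analysis and the lower bounds. Section 5 discusses the origin of the techniques, and Section 6 concludes. All proofs are in the appendix.

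## 2. PROBLEM STATEMENT AND BACKGROUND

Words belong to a set $\mathcal W$ of size $U$, and documents are non-empty. Norms are Euclidean unless marked otherwise, and $\odot$ is the coordinate-wise product. The letters $c$ and $C$, without subscripts, denote positive absolute constants.

### 2.1. The Data Stream Setting

Let $f_t(w)$ be the number of documents among $d_1,\dots,d_t$ that contain $w$. For an integer $1\le L\le U$, a stream is *$L$-bounded* if $\|\mathbf f_t\|_1\le Lt$ for every $t$. The IDF of a word seen by round $t$ is
$$I_t(w)=\ln\big(t/f_t(w)\big).$$
Let $\mathbf z\in\mathbb R^{\mathcal W}$ be supported on the words seen so far, and put $\mathbf x=I_t\odot\mathbf z$. If $\mathbf z$ is the TF vector of a document, then $\mathbf x$ is its TF-IDF vector. Taking $\mathbf z$ to be a difference of TF vectors gives distances.

An *$(\epsilon,\delta)$-embedding with horizon $n$* is a randomized one-pass algorithm whose state after round $t\le n$ determines a linear map $\Phi_t$ into $\mathbb R^m$. For every fixed $L$-bounded stream, round $t$ and vector $\mathbf z$, we require that, with probability at least $1-\delta$,
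$$(1-\epsilon)\|\mathbf x\|^2\le\|\Phi_t\mathbf z\|^2\le(1+\epsilon)\|\mathbf x\|^2. \tag{2}$$
Its *memory* is the worst-case number of bits retained between rounds. Our upper bound counts the random seeds. Our lower bounds allow free access to all random bits.

NFC print the upper factor in (2) as $1+\epsilon^2$. Rescaling the output turns that window into a symmetric one, and Proposition 3 also covers it directly.

### 2.2. The Critical Exponent

Define
$$\theta(\epsilon)=1-\sqrt{\frac{1-\epsilon}{1+\epsilon}},\qquad \kappa_\theta(t)=\frac{t-1}{t^\theta-1}\quad(t>1,\ 0<\theta<1).$$
On $[0,1/2]$, the derivative of $\theta(\epsilon)$ is $(1+\epsilon)^{-3/2}(1-\epsilon)^{-1/2}\in[3/4,1]$. Hence $3\epsilon/4\le\theta(\epsilon)\le\epsilon$. We use the elementary facts
$$t^{1-\theta}\le\kappa_\theta(t)\le\frac{t^{1-\theta}}{\theta},\qquad \frac{\kappa_\theta(t)}{t^{(1-\theta)/2}}\ \text{is increasing},\qquad 1-2^{-\theta}\ge\frac\theta2. \tag{3}$$
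The middle ratio equals $\sinh(s)/\sinh(\theta s)$ with $s=\frac12\ln t$. It is increasing because $s\coth s$ is.

The reason for this exponent is simple. Words with frequencies between $1$ and $n^{\theta(\epsilon)}$ have IDF between $\alpha\ln n$ and $\ln n$, so one common weight satisfies (2) for all of them. A word of larger frequency must be told apart from a word seen once. There can be about $Ln^{\alpha}$ such words.

### 2.3. Sparse Projections

**Theorem 1** (Kane and Nelson, 2014). *For $\gamma,\delta\in(0,1/2)$ there is a random $m\times U$ matrix $\mathbf A$ with $m=O(\gamma^{-2}\log(1/\delta))$ such that, for every fixed $\mathbf y$,*
$$\Pr\Big(\big|\|\mathbf A\mathbf y\|^2-\|\mathbf y\|^2\big|>\gamma\|\mathbf y\|^2\Big)\le\delta.$$
*The matrix has $O(\gamma^{-1}\log(1/\delta))$ non-zero entries per column and is specified by $O(\log(1/\delta)\log U)$ random bits.*

### 2.4. Counter Tables

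We use the following form of the Misra–Gries summary. A *table* has non-decreasing integer capacities $k_1,k_2,\dots$ and an offset $D$, initially zero. At step $s$ it receives a set $\mathcal A_s$ and adds one to the counter of each element, creating counters as needed. If it then has more than $k_s$ counters, it performs a *decrement*: it subtracts one from every counter, deletes the zero counters, and adds one to $D$.

The *estimate* of an element is its counter, or zero if it has none, plus $D$. Let $D_s$ be the offset after step $s$.

**Lemma 1.** *After $t$ steps the table has at most $k_t$ counters, and*
$$\sum_{s\le t}k_s(D_s-D_{s-1})\le\sum_{s\le t}|\mathcal A_s|.$$
*Suppose an element belongs to $f$ of the sets and has estimate $f+\mathrm{err}$. Then $0\le\mathrm{err}\le D_t$. If $\mathrm{err}>0$, there is an $s\le t$ with $\mathrm{err}\le D_s$ and $t-f\ge s-D_s$.*

## 3. THE EMBEDDING SYSTEM

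The system has three components. A small *word table* handles very common words, whose IDF is close to zero. A family of *fingerprint tables* handles the other words, using a sample of the stream. A fixed projection reduces the dimension.

### 3.1. Parameters

Let $n\ge2$, $\epsilon\in(0,1/2]$, $\delta\in(0,1/4]$ and $\gamma\in(0,\epsilon/4]$. The parameter $\gamma$ is the error allowed to the projection. Set
$$\epsilon_0=\epsilon-2\gamma,\quad\theta=\theta(\epsilon_0),\quad\eta=\frac{\theta^2}{32\ell},\quad\beta=\frac{16\eta}{\theta},\quad R=\frac4{\eta^2}\ln\frac{100}{\delta\eta^2},\quad Q=\eta^{-4}.$$
The word table has constant capacity $\lceil L/\eta^2\rceil$.

There is one fingerprint table for each integer $j\ge0$ with $n_j:=n/Q^j>\eta^{-2}$. It answers queries in the rounds $n_j/Q<t\le n_j$. Its constant capacity, sampling period and fingerprint range are
$$K_j=\left\lceil\frac{L\kappa_\theta(n_j)}{1-\beta}\right\rceil,\qquad q_j=\max\left\{1,\left\lfloor\frac{(n_j/Q)^\theta}{R}\right\rfloor\right\},\qquad H_j=\left\lceil\frac{50Ln_j^{1-\theta}}{\delta\eta}\right\rceil.$$
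Its fingerprints come from a universal hash function $h_j:\mathcal W\to[H_j]$, under which two distinct words collide with probability at most $1/H_j$.

The matrix $\mathbf A$ is drawn from Theorem 1 with parameters $(\gamma,\delta/2)$. All random choices are independent.

### 3.2. Updating the Tables

List the distinct words of each document in a fixed order, and concatenate the lists. We call the entries of this sequence *occurrences*.

---
**Algorithm 1:** Processing document $d_t$.

1. Give the set of words of $d_t$ to the word table.
2. For each $j$ with $t\le n_j$, continue the following process on the new occurrences.
   - Divide the sequence of all occurrences into consecutive blocks of length $q_j$.
   - At the start of each block, choose one of its $q_j$ positions uniformly.
   - When that position arrives, with word $w$, give $\{h_j(w)\}$ to table $j$.
---

### 3.3. Computing the Representation

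---
**Algorithm 2:** The weight $\hat I_t(w)$ of a word seen by round $t$.

1. Let $\bar f$ be the estimate of $w$ in the word table.
2. If $t\le\eta^{-2}$ or $\bar f\ge t/2$, return $\ln(t/\bar f)$.
3. Find $j$ with $n_j/Q<t\le n_j$. Let $\bar c$ be the estimate of $h_j(w)$ in table $j$.
4. Set $\tilde f=(q_j\bar c+\eta t^\theta)/(1-\eta)$ and return $\max\{0,\ln(t/\tilde f)\}$.
---

At round one every IDF is zero, and we put $\Phi_1=0$. For $t\ge2$,
$$\Phi_t\mathbf z=c_t\,\mathbf A(\hat I_t\odot\mathbf z),\qquad c_t=\frac{\sqrt{1+\epsilon_0}}{1+\eta/(2\ln t)}. \tag{4}$$

### 3.4. Complexities

Embedding a word takes at most two table look-ups and one sparse column of $\mathbf A$. Each table performs an amortized constant number of counter operations per element received, since every subtraction cancels an earlier addition.

For the memory bound, each fingerprint table is stored by its index among its possible contents. We make no constant-time claim for this compressed form. Section 4.3 treats two faster methods.

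## 4. THEORETICAL ANALYSIS

### 4.1. Preservation of the TF-IDF Geometry

A union bound over the words of $\mathbf z$ would require longer fingerprints and would lose the optimal memory. We instead bound moments of the amount by which a weight leaves its permitted range. These bounds can be averaged over any number of words.

**Lemma 2.** *Fix an $L$-bounded stream, a round $2\le t\le n$ and a word $w$ seen by then. If $I_t(w)=0$, then $\hat I_t(w)=0$. Otherwise $r_w=\hat I_t(w)/I_t(w)$ is non-negative and satisfies*
$$1-\theta+\frac{\eta-6X_w}{\ln t}\ \le\ r_w\ \le\ 1+\frac{8V_w}{\eta\ln t}, \tag{5}$$
*where $X_w,V_w\ge0$ are random variables with $\mathbb EX_w\le\delta\eta/40$ and $\mathbb EV_w^2\le(\delta\eta^2/100)^2$.*

The next proposition replaces condition (1).

**Proposition 1.** *With the parameters of Section 3.1, the maps (4) form an $(\epsilon,\delta)$-embedding with horizon $n$ and dimension $O(\gamma^{-2}\ell)$. Its memory is at most*
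$$L\,\frac{n-1}{n^\theta-1}\Big(\ell+C\log\frac\ell\epsilon\Big)+C\Big(\frac{L\ell^2}{\epsilon^4}+\log n\Big)\log\frac{nU}{\gamma\delta} \tag{6}$$
*bits, where $\theta=\theta(\epsilon-2\gamma)\ge\theta(\epsilon)-2\gamma$.*

For example, $\gamma=\epsilon/4$ gives dimension $O(\epsilon^{-2}\ell)$, independent of the stream, with memory sublinear in $n$.

### 4.2. Optimality of the Memory

Let $\mathrm{kl}(p\|q)$ be the Kullback–Leibler divergence, in bits, between Bernoulli distributions with means $p$ and $q$.

**Proposition 2.** *Let $\epsilon\in(0,1/2]$. The following bounds hold even if every document has at most $L$ distinct words.*

*(a) Let $b\le L$ and $u$ be positive integers with $2\delta+1/u<1$ and $U\ge uLn$. Suppose a one-pass algorithm estimates the squared TF-IDF norm of $d_n$ within a factor $1\pm\epsilon$, with probability at least $1-\delta$, whenever $d_n$ consists of $b$ words with equal TF-IDF values. Then its memory is at least*
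$$\left\lfloor\frac Lb\left\lfloor\frac{n-1}{\lfloor n^{\theta(\epsilon)}\rfloor}\right\rfloor\right\rfloor\ \mathrm{kl}\big(1-\delta\,\big\|\,\delta+1/u\big).$$

*(b) Fix $\delta\le2^{-7}$ and $m\ge\epsilon^{-2}\ln(1/\delta)$. If $n$ is large enough and $U\ge6Ln$, every $(\epsilon,\delta)$-embedding of dimension $m$ has memory at least*
$$c\,\frac Lm\;n^{\alpha+\frac1{50}\sqrt{\ln(1/\delta)/m}}.$$

Part (a) applies to nonlinear algorithms and concerns only the current document, as the NFC guarantee does. It also shows that a sparseness condition $\|\mathbf x\|_\infty^2\le\|\mathbf x\|^2/b$, with $b\le L$ and $b=n^{o(1)}$, does not lower the exponent.

Together, the two propositions give our main result.

**Corollary 1.** *Fix $\epsilon\in(0,1/2]$ and let $n\to\infty$. Allow $L$, $U$ and $\delta\le1/4$ to depend on $n$, with $U\ge3Ln/\delta$ and $\log U=n^{o(1)}$.*

*(a) The least memory of an $(\epsilon,\delta)$-embedding is $\Theta(Ln^\alpha\ell)$. If $\delta\to0$, it is*
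$$(1+o(1))\,L\,n^{\sqrt{(1-\epsilon)/(1+\epsilon)}}\,\log_2(1/\delta).$$
*Both bounds are attained in dimension $O(\ell\log^3n)$.*

*(b) For fixed $\delta\le2^{-7}$ and fixed $m\ge C\epsilon^{-2}\ell$, the least memory in dimension $m$ eventually lies between*
$$Ln^{\alpha+c\sqrt{\ell/m}}\quad\text{and}\quad Ln^{\alpha+C\sqrt{\ell/m}}.$$

### 4.3. Faster Representations

The NFC algorithm uses hash functions $h:\mathcal W\to[m]$ and $\xi:\mathcal W\to\{\pm1\}$. It keeps the number $C_k$ of documents that contain some word of bucket $k$. The $k$-th coordinate of its output is
$$(\Phi^{\rm NFC}_t\mathbf z)_k=\ln(t/C_k)\sum_{w:\,h(w)=k}\xi(w)z_w,$$
or zero if $C_k=0$. We assume that $h$ is universal, and that $\xi$ is 4-wise independent and independent of $h$.

**Proposition 3.** *Suppose that every document has at most $L$ distinct words. For all $t\ge2$, $\theta\in(0,1)$, $\gamma>0$ and $\mathbf z$,*
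$$\big((1-\theta)^2-\gamma\big)\|\mathbf x\|^2\le\|\Phi_t^{\rm NFC}\mathbf z\|^2\le(1+\gamma)\|\mathbf x\|^2$$
*with probability at least $1-\big(L\kappa_\theta(t)+2\gamma^{-2}\big)/m$.*

*For fixed $\epsilon\in(0,1)$ and $n\to\infty$, a dimension $(1+o(1))Ln^{\sqrt{1-\epsilon}}/\delta$ therefore gives (2) with probability $1-\delta$ at each round $t\le n$. If $h$ is fully random, a dimension $(1-o(1))Ln^{\sqrt{1-\epsilon}}/\ln\frac1{1-\delta}$ is necessary.*

For a direct comparison with (1), take $\theta=\epsilon/4$ and $\gamma=\epsilon/2$. Then
$$m\ge 12Lt^{1-\epsilon/4}/\epsilon+24/\epsilon^2$$
gives (2) with probability $2/3>1-1/e$, for every document. Taking $L$ to be the largest number of distinct words in a document gives $Lt\le\|\mathbf f_t\|_1^2$. So this condition is weaker than (1) on every stream.

The second method needs neither a horizon nor randomness.

**Proposition 4.** *Let $\theta\in(0,1/2]$. Give the documents of an $L$-bounded stream to a table with capacities $k_s=\lceil4Ls^{1-\theta}/\theta^2\rceil$, and let $\bar f_t$ denote its estimates. At every round, every word seen so far satisfies*
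$$(1-\theta)I_t(w)\le\ln\big(t/\bar f_t(w)\big)\le I_t(w).$$

With $\theta=\theta(\epsilon)$, these weights multiplied by $\sqrt{1+\epsilon}$ satisfy (2) for all vectors at once, before any projection. The memory at round $t$ is $O(\epsilon^{-2}Lt^\alpha\log(tU))$ bits.

### 4.4. Effect on the Classification Performance

An online classifier averages documents that were embedded at different rounds, under different weights. Let $\mathbf z_s$ be the TF vector of $d_s$. Put $\mathbf x_s=I_s\odot\mathbf z_s$ and $\boldsymbol\phi_s=\Phi_s\mathbf z_s$, with $\Phi_s$ as in (4).

**Proposition 5.** *For fixed real numbers $a_1,\dots,a_n$, with probability at least $1-\delta$,*
$$\left|\,\Big\|\sum_sa_s\boldsymbol\phi_s\Big\|-\Big\|\sum_sa_s\mathbf x_s\Big\|\,\right|\le3\epsilon\sum_s|a_s|\,\|\mathbf x_s\|. \tag{7}$$
*Suppose further that $\|\mathbf x_s\|\le\varrho$ for all $s$, and that each of $n_p$ prototypes is the centroid of the earlier documents with a given label. If one exact prototype is closer to $\mathbf x_t$ than all the others by more than $12\epsilon\varrho$, the embedded system selects the same prototype with probability at least $1-n_p\delta$.*

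In the first learning mode of NFC, the label statistics do not depend on the representation. Selecting the same prototype then gives the same predicted labels.

## 5. ADDITIONAL RELATED WORK

*Frequency Summaries.* Sampling a stream, hashing the sampled items and counting them with Misra–Gries is the approach of Bhattacharyya et al. (2016). Our fingerprint tables follow it. Their simpler algorithm avoids all collisions in the sample. We allow collisions and bound their effect on the logarithmic weights, which permits about $\log_2(1/\delta)$ bits per counter. The last assertion of Lemma 1 is related to the tail bounds of Berinde et al. (2010). Talbot (2009) studied succinct counts with bounded relative error. Eslami et al. (2026) developed sketches, including Misra–Gries, that grow with the stream, and Proposition 4 uses the same idea.

*Approximate Membership.* Fingerprint filters and the cost of $\log_2(1/\delta)$ bits per key go back to Carter et al. (1978). Guo and Li (2026) characterize the cost of two-sided errors by a Kullback–Leibler divergence. Lemma 3 in the appendix is a finite version of this known bound. Our contribution there is the reduction to TF-IDF at the critical frequency.

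*Dimension Lower Bounds.* Jayram and Woodruff (2013) and Kane et al. (2011) proved that the dimension in Theorem 1 is optimal. Lemma 4 is a version of the anti-concentration bound of Kane et al., with a proof included for completeness. Proposition 2(b) combines it with the membership argument to relate dimension and memory.

## 6. CONCLUSIONS

*Contributions.* Preserving the TF-IDF geometry of a stream costs $(1+o(1))Ln^\alpha\log_2(1/\delta)$ bits as $n\to\infty$ and $\delta\to0$. A low-dimensional linear embedding attains this cost, and no one-pass algorithm does better. The original hashing algorithm needs a sublinear dimension, far below its earlier guarantee.

*Practical Implications and Future Work.* Our bounds are for worst-case streams, and natural text may need less memory. Three questions remain open here: the leading constant for fixed $\delta$, the leading constant when the horizon is unknown, and whether the optimal memory is compatible with constant update time.

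## APPENDIX (PROOFS)

*Proof.* (Lemma 1). A decrement deletes every counter created in that step. The size bound follows by induction. A decrement at step $s$ removes more than $k_s$ units, and only $\sum_s|\mathcal A_s|$ units are ever added. This gives the displayed inequality.

The counter of an element equals $f$ minus the number of decrements applied to it. Hence $\mathrm{err}$ is the number of decrements during which the element had no counter, and $0\le\mathrm{err}\le D_t$. Let $s$ be the last such step. Then $\mathrm{err}\le D_s$. The counter is zero after step $s$, so the element belongs to at most $D_s$ of the first $s$ sets. Thus $t-f\ge s-D_s$. □

*Proof.* (Lemma 2). Write $f=f_t(w)$, $I=I_t(w)$, $\hat I=\hat I_t(w)$ and $T=t^\theta$. Note that $\theta\le1/2$ and $\eta\le\theta/32$.

*Step 1: the word table.* If $t\le\eta^{-2}$, no decrement has occurred and $\hat I=I$. In general, Lemma 1 gives $D_s\le\eta^2s$ for all $s$. Therefore
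$$0\le\bar f-f\le\min\{\eta^2t,\ 2\eta^2(t-f)\}.$$
In particular, $f=t$ implies $\bar f=t$ and $\hat I=0$. If $\bar f\ge t/2$, then $f\ge t/4$, and
$$0\le I-\hat I\le\frac{\bar f-f}{f}\le8\eta^2\,\frac{t-f}{t}\le8\eta^2I.$$
Since $8\eta^2+\eta/\ln2\le\theta$, inequality (5) holds in these cases with $X_w=V_w=0$.

In the remaining case,
$$t>\eta^{-2},\qquad1\le f<t/2,\qquad I\ge\ln2,\qquad T\le\sqrt t\le\eta t.$$
Let $j$ be the table chosen by Algorithm 2, and put $q=q_j$. Either $q=1$ or $q\le T/R$. In both cases $q\le T$.

*Step 2: sampling and collisions.* Let $S$ be the number of sampled occurrences of $w$. It is a sum of independent Bernoulli variables, one per block, and $\mathbb ES=f/q$. This includes the current incomplete block. Define
$$Y=\frac{\big(|qS-f|-\eta f-\eta T\big)_+}{T},\qquad V_w=e^{f/T}Y.$$
If $q=1$, then $Y=0$. Otherwise we use $\mathbb Ee^{\pm\lambda(S-f/q)}\le e^{\lambda^2f/q}$, valid for $0\le\lambda\le1$, with $\lambda=\eta/2$. Since $1/q\ge R/T$, for $y\ge0$ we get
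$$\Pr(Y>y)\le2\exp\Big(-\frac{\eta^2Rf}{4T}-\frac{\eta^2R}2-\frac{\eta Ry}2\Big).$$
Integrate against $2y\,dy$, and use $\eta R\ge4$ and $\eta^2R/4\ge2$. This gives
$$\mathbb EV_w^2\le e^{-\eta^2R/2}=(\delta\eta^2/100)^2.$$

Let $Z$ be the number of sampled occurrences of other words with fingerprint $h_j(w)$. Then
$$\mathbb E[qZ/T]\le Lt^{1-\theta}/H_j\le\delta\eta/50.$$
Put $X_w=Y+qZ/T$. Since $Y\le V_w$, we have $\mathbb EX_w\le\delta\eta/40$.

*Step 3: the offset.* Table $j$ has received at most $Lt/q+1$ singletons. By Lemma 1 and (3), its offset $D$ satisfies
$$qD\le\frac{L(t+q)}{K_j}\le(1-\beta)\frac{t+q}{\kappa_\theta(t)}\le(1-\beta)(T-1)+\frac{(q+1)T}{t}\le(1-\beta)(T-1)+2\eta T.$$
Moreover, $S+Z\le\bar c\le S+Z+D$.

*Step 4: the upper bound in (5).* From $qS\ge(1-\eta)f-\eta T-YT$ we get $\tilde f\ge f-2YT$. Also $\tilde f\ge\eta T$. Hence $f\le\tilde f(1+2Y/\eta)$, and so $\hat I\le I+2Y/\eta$. Next,
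$$\ln t\le2\ln(t/T)=2\big(I+\ln(f/T)\big)\le4I(1+f/T)\le4Ie^{f/T},$$
where we used $I\ge\ln2$. It follows that $r_w\le1+8V_w/(\eta\ln t)$.

*Step 5: the lower bound in (5).* Steps 2 and 3 give $\tilde f\le g(f)+2X_wT$, where
$$g(v)=\frac{(1+\eta)v+(1-\beta)(T-1)+4\eta T}{1-\eta}.$$
Put $\theta'=\theta-\eta/\ln t\in[\theta-\eta,\theta]$ and $G(v)=v^{1-\theta'}t^{\theta'}$. We claim that $g\le G$ on $[1,t/2]$. Since $g$ is affine and $G$ is concave, it suffices to check the endpoints.

By (3), $\beta(T-1)\ge\beta\theta T/2=8\eta T$. Thus
$$g(1)\le T\,\frac{1-3\eta}{1-\eta}\le Te^{-\eta}=G(1).$$
Since $T\le\eta t$ and $\theta'\ge31\eta$,
$$g(t/2)\le\frac t2\cdot\frac{1+5\eta}{1-\eta}\le\frac t2\,e^{7\eta}\le\frac t2\,2^{\theta'}=G(t/2).$$
This proves the claim.

Now $\ln(t/G(f))=(1-\theta')I$ and $G(f)\ge e^{-\eta}T\sqrt f$. Therefore
$$\hat I\ge\ln\frac{t}{G(f)+2X_wT}\ge(1-\theta')I-\frac{2e^\eta X_w}{\sqrt f}.$$
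Finally, $\ln t=I+\ln f\le I+\sqrt f\le\frac52I\sqrt f$. Dividing the last display by $I$ and using $5e^\eta\le6$ gives the lower bound. □

*Proof.* (Proposition 1). *Accuracy.* Fix $t\ge2$ and $\mathbf z$. If $\mathbf x=0$, Lemma 2 gives $\Phi_t\mathbf z=0$. Otherwise put $\mu_w=x_w^2/\|\mathbf x\|^2$ on the support of $\mathbf x$. Then
$$\frac{\|\hat I_t\odot\mathbf z\|}{\|\mathbf x\|}=\Big(\sum_w\mu_wr_w^2\Big)^{1/2}.$$
By Markov's inequality, the two bounds
$$\sum_w\mu_wX_w\le\eta/12,\qquad\sum_w\mu_wV_w^2\le\eta^4/256$$
both hold, except with probability at most $0.3\delta+0.03\delta^2\le\delta/2$.

Assume that they hold, and let $\sigma=\eta/(2\ln t)$. By (5) and the Cauchy–Schwarz and Minkowski inequalities,
$$(1-\theta)(1+\sigma)\le1-\theta+\sigma\le\sum_w\mu_wr_w\le\Big(\sum_w\mu_wr_w^2\Big)^{1/2}\le1+\sigma.$$
Since $(1+\epsilon_0)(1-\theta)^2=1-\epsilon_0$, the vector $\mathbf y=c_t\hat I_t\odot\mathbf z$ satisfies
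$$(1-\epsilon_0)\|\mathbf x\|^2\le\|\mathbf y\|^2\le(1+\epsilon_0)\|\mathbf x\|^2.$$
The matrix $\mathbf A$ is independent of $\mathbf y$, so Theorem 1 applies with failure probability $\delta/2$. As $(1+\epsilon_0)(1+\gamma)\le1+\epsilon$ and $(1-\epsilon_0)(1-\gamma)\ge1-\epsilon$, we obtain (2).

*Memory.* Table $j$ holds at most $K_j$ fingerprints from $[H_j]$. Their counters sum to at most $M_j=\lceil Ln_j/q_j\rceil$. The number of possible contents is therefore at most
$$\binom{H_j+K_j}{K_j}\binom{M_j+K_j}{K_j}\le\Big[e^2\Big(1+\frac{H_j}{K_j}\Big)\Big(1+\frac{M_j}{K_j}\Big)\Big]^{K_j}.$$
We have $K_j\ge Ln_j^{1-\theta}$ and $q_j\ge(n_j/Q)^\theta/(2R)$. Hence $H_j/K_j\le51/(\delta\eta)$ and $M_j/K_j\le2RQ+1$. Since $\theta\ge3\epsilon/8$, the quantities $R$, $Q$ and $1/\eta$ are polynomial in $\ell/\epsilon$. So the contents take $K_j\big(\ell+O(\log(\ell/\epsilon))\big)$ bits.

By (3), $\kappa_\theta(n_j)\le Q^{-j/4}\kappa_\theta(n)=\eta^j\kappa_\theta(n)$. There are $O(\log n)$ tables, so
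$$\sum_jK_j\le\frac{L\kappa_\theta(n)}{(1-\beta)(1-\eta)}+O(\log n)=\big(1+O(1/\ell)\big)L\kappa_\theta(n)+O(\log n).$$
Each table needs a further $O(\log(nU/(\gamma\delta)))$ bits for its hash function, offset and sampling position. The word table takes $O(L\ell^2\epsilon^{-4}\log(nU))$ bits, and the seed of $\mathbf A$ takes $O(\ell\log U)$ bits. Adding these gives (6). □

The lower bounds use two lemmas.

**Lemma 3.** *Let $a_1,\dots,a_k$ be independent and uniform in $[u]$, and let $\omega$ be independent of them. Let $M$ be a $B$-bit function of $(a_1,\dots,a_k,\omega)$. Suppose a test, given $(M,\omega)$ and a pair $(i,a)$, decides whether $a=a_i$. Assume that its error probability over $\omega$ is at most $p$ for every fixed $a_1,\dots,a_k,i,a$. If $2p+1/u<1$, then*
$$B\ge k\,\mathrm{kl}(1-p\,\|\,p+1/u).$$

*Proof.* Write $\mathsf I$ for mutual information. By independence,
$$B\ge\mathsf I(a_1,\dots,a_k;M,\omega)\ge\sum_i\mathsf I(a_i;M,\omega).$$
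The $i$-th term is the divergence between the joint law of $a_i$ and $(M,\omega)$ and the product of their marginals. The test accepts with probability at least $1-p$ under the first law, and at most $p+1/u$ under the second. The data processing inequality completes the proof. □

**Lemma 4.** *Let $\delta\le2^{-7}$, $m\ge\ln(1/\delta)$, $b=800m$ and $\zeta=\frac1{10}\sqrt{\ln(1/\delta)/m}$. Let $\mathbf z$ be uniform on the unit sphere of $\mathbb R^b$. For every linear map $\Psi:\mathbb R^b\to\mathbb R^m$ and every $v>0$,*
$$\Pr\big(v\le\|\Psi\mathbf z\|^2\le(1+\zeta)v\big)<1-6\delta.$$

*Proof.* Suppose not. Write $\mathbf z=\mathbf g/\|\mathbf g\|$ with $\mathbf g$ standard Gaussian. The chi-square tail bound gives
$$\Pr\big(\big|\|\mathbf g\|^2/b-1\big|>\zeta\big)\le2e^{-b\zeta^2/8}=2\delta.$$
So $F=\|\Psi\mathbf g\|^2$ lies in $J=[vb(1-\zeta),\,vb(1+\zeta)^2]$ with probability at least $1-8\delta\ge1/2$.

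Put $\tau=5\zeta\le1/2$. The intervals $J$ and $(1+\tau)J$ are disjoint. After a rotation, $F$ is a quadratic form in $m$ standard Gaussian variables. The likelihood ratio of $N(0,(1+\tau)\mathrm{Id}_m)$ to $N(0,\mathrm{Id}_m)$ has second moment $(1-\tau^2)^{-m/2}\le e^{m\tau^2}=\delta^{-1/4}$. By Cauchy–Schwarz,
$$\tfrac14\le\Pr(F\in J)^2\le\delta^{-1/4}\Pr\big(F\in(1+\tau)J\big)\le8\delta^{3/4}.$$
This is false for $\delta\le2^{-7}$. □

*Proof.* (Proposition 2). Both parts use the same family of streams. Given integers $n'<n$, $T$, $b$ and $u$, put
$$k=\big\lfloor(L/b)\lfloor n'/T\rfloor\big\rfloor.$$
Reserve one filler word, and form $ku$ disjoint bundles of $b$ words, indexed by $[k]\times[u]$. This is possible when $U\ge uLn$.

For $a_1,\dots,a_k\in[u]$, pack the words of the bundles $(i,a_i)$ into at most $\lfloor n'/T\rfloor$ documents with at most $L$ words each. Repeat each document $T$ times, and pad to $n'$ documents using the filler word. Let $M$ be the state of the algorithm after this prefix, and let $\omega$ be all its random bits.

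*(a)* Take $n'=n-1$ and $T=\lfloor n^{\theta(\epsilon)}\rfloor$. To test $(i,a)$, resume from $M$ and let $d_n$ consist of the bundle $(i,a)$. Normalize its TF vector to have unit norm.

If $a\ne a_i$, its words have frequency $1$, and a correct estimate is at least $(1-\epsilon)\ln^2n$. If $a=a_i$, they have frequency $T+1>n^{\theta(\epsilon)}$. A correct estimate is then strictly less than
$$(1+\epsilon)\alpha^2\ln^2n=(1-\epsilon)\ln^2n.$$
Comparing the estimate with this threshold gives a test with error at most $\delta$. Lemma 3 gives the bound.

*(b)* Take $b$ and $\zeta$ from Lemma 4, and take $u=6$ and $n'=n-b$. Define $\theta_*$ by $1-\theta_*=\alpha\sqrt{1+\zeta}$, and put $T=\lfloor n^{\theta_*}\rfloor$. Since $\zeta\le\epsilon/10$ and $\alpha\ge1/\sqrt3$, we have $\theta_*>0$ and $1-\theta_*\ge\alpha+\zeta/5$.

To test $(i,a)$, append the words of that bundle as $b$ one-word documents. Let $\Psi$ be the restriction of $\Phi_n$ to these $b$ coordinates, and put $v=(1-\epsilon)\ln^2n$. Accept if
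$$\Pr_{\mathbf z}\big(\|\Psi\mathbf z\|^2>(1+\zeta)v\big)\le3\delta,$$
where $\mathbf z$ is uniform on the unit sphere.

By Fubini's theorem and Markov's inequality, with probability at least $2/3$ over $\omega$, inequality (2) fails for at most a $3\delta$ fraction of the vectors $\mathbf z$. Assume this event.

If $a=a_i$, the upper bound in (2) is at most $(1+\epsilon)(1-\theta_*)^2\ln^2n=(1+\zeta)v$, so the test accepts. If $a\ne a_i$, then $\Pr_{\mathbf z}(\|\Psi\mathbf z\|^2<v)\le3\delta$. Acceptance would contradict Lemma 4, so the test rejects.

Lemma 3 with $p=1/3$ gives memory at least $k\,\mathrm{kl}(2/3\|1/2)$. Finally, $k=(1+o(1))Ln^{1-\theta_*}/(800m)$. □

*Proof.* (Corollary 1). *(a)* Take $\gamma=(\ln n)^{-3/2}$ in Proposition 1. Then $n^{2\gamma}\to1$, so $\kappa_\theta(n)=(1+o(1))n^\alpha$. Since $\ell\le\log_2U=n^{o(1)}$, the second term of (6) is $Ln^{o(1)}$. The memory is thus at most
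$$(1+o(1))Ln^\alpha\big(\ell+C\log(\ell/\epsilon)\big).$$
For the lower bound, use Proposition 2(a) with $b=1$ and $u=\lceil2/\delta\rceil\le3/\delta$. Its first factor is $(1+o(1))Ln^\alpha$. Its second factor is at least
$$\mathrm{kl}(1-\delta\,\|\,3\delta/2)\ge\max\{\ell-3,\ \mathrm{kl}(3/4\,\|\,3/8)\}.$$
Here we used $\mathrm{kl}(p\|q)\ge p\log_2(1/q)-1$. This proves both assertions.

*(b)* The lower bound follows from Proposition 2(b). For the upper bound, take $\gamma$ to be a large enough constant multiple of $\sqrt{\ell/m}$ that the dimension in Proposition 1 is at most $m$. The assumption on $m$ ensures $\gamma\le\epsilon/4$. For large $n$, (6) is at most $Ln^{\alpha+3\gamma}$. □

*Proof.* (Proposition 3). Let $\hat I(w)=\ln(t/C_{h(w)})$ and $\mathbf y=\hat I\odot\mathbf z$. Since $f_t(w)\le C_{h(w)}\le t$, we have $|y_w|\le|x_w|$. We may assume $\mathbf x\ne0$.

For a word with $f=f_t(w)<t$, let $\rho_w=(C_{h(w)}-f)/(t-f)\in[0,1]$. Each document without $w$ meets the bucket $h(w)$ with probability at most $L/m$. Hence $\mathbb E\rho_w\le L/m$. With $I=I_t(w)$,
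$$I-\hat I(w)=\ln\big(1-\rho_w+\rho_we^{I}\big).$$
The right side is convex as a function of $I$ and vanishes at $0$. Since $I\le\ln t$, it is at most $I\Lambda(\rho_w)$, where
$$\Lambda(\rho)=\frac{\ln(1+\rho(t-1))}{\ln t}.$$
The function $\Lambda$ is increasing and concave, and $\Lambda(1/\kappa_\theta(t))=\theta$. With $\mu_w=x_w^2/\|\mathbf x\|^2$, Jensen's inequality gives
$$1\ge\frac{\|\mathbf y\|}{\|\mathbf x\|}\ge1-\sum_w\mu_w\Lambda(\rho_w)\ge1-\Lambda\Big(\sum_w\mu_w\rho_w\Big).$$
By Markov's inequality, this is at least $1-\theta$, except with probability at most $L\kappa_\theta(t)/m$.

Next,
$$\|\Phi^{\rm NFC}_t\mathbf z\|^2-\|\mathbf y\|^2=\sum_{v\ne w}\mathbf 1[h(v)=h(w)]\,\xi(v)\xi(w)\,y_vy_w.$$
The vector $\mathbf y$ does not depend on $\xi$. Given $h$, the second moment of this sum is therefore at most $2\sum_{v\ne w}\mathbf 1[h(v)=h(w)]x_v^2x_w^2$. Its unconditional second moment is at most $2\|\mathbf x\|^4/m$. Chebyshev's inequality proves the first assertion.

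For the asymptotic upper bound, put $a=\sqrt{1-\epsilon}$, $\gamma=n^{-a/3}$ and $1-\theta=\sqrt{1-\epsilon+\gamma}$. Then $\kappa_\theta(t)\le\kappa_\theta(n)=(1+o(1))n^a$ and $\gamma^{-2}=o(n^a)$.

For necessity, put $T=\lfloor n^{1-a}\rfloor$. Let $k=L\lfloor(n-1)/T\rfloor$ words occur in $T$ of the first $n-1$ documents each, and let $d_n$ be a single new word. If this word collides with one of the $k$ words, its weight is less than $a\ln n$, and (2) fails. For fully random $h$, this has probability at least $1-e^{-k/m}$. Thus $m\ge k/\ln\frac1{1-\delta}$. □

*Proof.* (Proposition 4). By Lemma 1, all partial sums of $k_s(D_s-D_{s-1})-L$ are non-positive. Summation by parts against the non-increasing weights $1/k_s$ gives
$$D_t\le\sum_{s\le t}\frac L{k_s}\le\frac{\theta^2}4\sum_{s\le t}s^{\theta-1}\le\frac{\theta t^\theta}4.$$
Write $f=f_t(w)$, $I=I_t(w)$ and $\mathrm{err}=\bar f_t(w)-f\ge0$. It suffices to prove that $\mathrm{err}\le f^{1-\theta}t^\theta-f$.

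If $f\le t/2$, then by (3) the right side is at least $t^\theta(1-2^{-\theta})\ge\theta t^\theta/2\ge D_t$.

If $f>t/2$ and $\mathrm{err}>0$, take $s$ from Lemma 1. Then $\mathrm{err}\le\theta s/4$ and $t-f\ge s/2$. Using $I\ge(t-f)/t$,
$$\mathrm{err}\le\theta(t-f)/2\le\theta fI\le f(e^{\theta I}-1)=f^{1-\theta}t^\theta-f.\qquad\square$$

*Proof.* (Proposition 5). Round one contributes only zero vectors, so let $s\ge2$. Put $\mathbf y_s=c_s\hat I_s\odot\mathbf z_s$, so that $\boldsymbol\phi_s=\mathbf A\mathbf y_s$. The choice of $\eta$ gives $1\le c_s\le\sqrt{1+\epsilon}$.

Let $\Delta_w$ be the distance from $r_w$ to $[1-\theta,1]$ at round $s$. Then $|c_sr_w-1|\le\epsilon+c_s\Delta_w$. Since $r_w\ge0$, any shortfall below $1-\theta$ is at most $1$. Lemma 2 therefore gives
$$\mathbb E\Delta_w^2\le\frac{6\,\mathbb EX_w}{\ln s}+\frac{64\,\mathbb EV_w^2}{\eta^2\ln^2s}\le\delta\eta.$$
By Minkowski's inequality, $\|\mathbf y_s-\mathbf x_s\|\le(\epsilon+E_s)\|\mathbf x_s\|$, where $E_s\ge0$ and $\mathbb EE_s^2\le c_s^2\delta\eta\le\delta\epsilon^2/2$.

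Let $N=\sum_s|a_s|\|\mathbf x_s\|$, which we may assume is positive. The average of the $E_s$ with weights $|a_s|\|\mathbf x_s\|/N$ also has second moment at most $\delta\epsilon^2/2$. So, except with probability $\delta/2$,
$$\Big\|\sum_sa_s(\mathbf y_s-\mathbf x_s)\Big\|\le2\epsilon N.$$
Except with a further probability $\delta/2$, applying $\mathbf A$ changes the norm of $\sum_sa_s\mathbf y_s$ by at most $\gamma(1+2\epsilon)N\le\epsilon N$. This proves (7).

The difference between a document and a centroid has coefficients with $\sum_s|a_s|\le2$, and these coefficients depend only on the labels. By a union bound, all $n_p$ distances change by at most $6\epsilon\varrho$ with probability at least $1-n_p\delta$. The nearest prototype is then unchanged. □
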